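# Boundary-layer control of smooth underactuated Euler–Lagrange systems: tracking at polynomial cost needs no model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An underactuated vehicle with unstructured uncertainties has fewer inputs than coordinates, and its inertia, input matrix and external forces are all unknown. Li, Liu and Baldi proved practical finite-time stability under full actuation and left unactuated and unmatched terms open. We study the task of keeping all coordinates within a chosen distance $\varepsilon$ of a prescribed transient that joins the reference at a chosen time $T$. Velocity and input must be bounded polynomially in $1/\varepsilon$, $1/T$ and the initial data, and in $1/\varepsilon$ alone from time $T+1$ on. We assume exact state measurements, unconstrained inputs, the standard Euler–Lagrange bounds, and smooth bounded inertia and input matrices with bounded derivatives. One adaptive controller, knowing only the dimensions, then performs this task on every plant for which some causal model-based controller can perform it under bounded disturbances. No rank or spanning condition is imposed. The same controller covers the original fully actuated class without the smoothness assumption. This is an existence result: the controller contains a robust synthesis step for which no algorithm is given.

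## I. Introduction

An autopilot intended for aerial, ground and marine vehicles cannot depend on the structure of one model. Li, Liu and Baldi [1], building on [2], therefore use only general Euler–Lagrange (EL) properties. Their Theorem 1 gives finite-time convergence of the tracking error to a region. The radius depends on the unknown bounds, the time depends on the initial state, and every coordinate must have its own actuator. Their conclusions list unmatched and unactuated terms as unsettled.

Related methods fall into two groups. The first needs little model knowledge, but requires as many inputs as tracked outputs. It includes funnel and prescribed-performance control [3], [4], and recent prescribed-time [5] and velocity-free [6], [7] designs. The structure-independent design [8] allows underactuation, but gives ultimate boundedness rather than prescribed accuracy. The second group tracks arbitrary curves in all coordinates of an underactuated system by oscillatory inputs [9], [10]. It uses the model, and its conditions on symmetric products are sufficient only. Symmetric products have also been used for extremum seeking [11].

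Online learning offers a link between the two groups. Local dynamics are learned from short probes in [12]. The method closest to ours is [13], which applies a robust controller to a model consistent with the data and bounds the number of mistakes, given a known compact parametrization. Here no parametrization is available, and the error constraint must hold during the mistakes too. This work contributes:

a) One controller that achieves a chosen accuracy in a chosen time, with polynomial bounds on velocity and input. It applies to the class of [1], and to smooth plants with unknown input matrix that have a local maneuverability property (Theorem 1).

b) A proof that, for smooth plants, this property is necessary for the same specification, even if the model is known and the disturbance is measured (Theorem 2). To our knowledge, this equivalence between model-free and model-based tracking is new.

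c) A lower bound of order $1/\varepsilon$ on the input of smooth underactuated plants with independent actuators, and a sufficient algebraic test for maneuverability (Propositions 1 and 2).

Section II states the problem, Section III gives the design and its converse, and Section IV treats vehicle models.

**Notations:** $|\cdot|$ is the Euclidean or induced norm, and $\operatorname{sat}(x)=x/\max\{1,|x|\}$. The class $C_b^\infty$ consists of smooth maps that are bounded together with their derivatives of each order. The letter $K$ denotes constants that may change from line to line. Inequalities involving inputs or accelerations hold almost everywhere.

## II. Preliminaries and Problem Formulation

We study the dynamics
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d=B(q)u, \tag{1}$$
with $q\in\mathbb R^n$ and $u\in\mathbb R^r$. The coefficients are continuous, $d$ is measurable, and solutions are in the sense of Carathéodory. The setting of [1] is $B=I$. We keep its first two properties and do not use its skew-symmetry assumption.

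**Property 1:** For some constants, $|C|\le c|\dot q|$, $|G|\le g$, $|F|\le f|\dot q|$ and $|d|\le\bar d$.

**Property 2:** $M$ is symmetric and $0<m_1I\le M\le m_2I$.

The next two properties are needed only when $B\ne I$.

**Property 3:** $M,B\in C_b^\infty$, and $C\dot q$ is the Coriolis force given by the Christoffel symbols of $M$.

Under Properties 1–3, (1) becomes
$$\ddot q=h(q,\dot q,u)+\delta,\qquad h(q,v,u)=Y(q)u-\Gamma(q)[v,v]. \tag{2}$$
Here $Y=M^{-1}B$ and the symmetric bilinear map $\Gamma$ are in $C_b^\infty$. The term $\delta=-M^{-1}(G+F+d)$ satisfies $|\delta|\le K(1+|\dot q|)$ and need not lie in the range of $Y$.

Primes denote derivatives in an auxiliary time $\tau$. A *policy* of duration $\tau_*$ is a finite partition of $[0,\tau_*]$, with rules that choose a measurable input $w$ on each subinterval from the samples of $(q,q')$ taken up to its left endpoint. A *motion* of the policy is a curve $q$ on some $[0,\tau]\subset[0,\tau_*]$, with $q'$ absolutely continuous and a given initial state $(q_0,v_0)$, together with the input that the rules produce.

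**Definition 1.** Let $q_0\in\mathbb R^n$, $|v_0|\le1$ and $|x|\le\ell$. Consider a policy with $\tau_*\in[1/U,U]$ and all inputs bounded by $U$. It is an *$(\ell,U)$-maneuver for a model $\hat h$ with margin $\mu$* if each of its motions with $|q''-\hat h(q,q',w)|\le\mu$ satisfies
$$|q-q_0|<2\ell,\qquad |q'|<U \tag{3}$$
throughout and, if it is defined up to $\tau_*$,
$$|q(\tau_*)-q_0-x|\le\ell/4,\qquad |q'(\tau_*)|\le1/2. \tag{4}$$

**Property 4:** There is an integer $\nu\ge4$ such that, for all $\ell\in(0,1/\nu]$ and all $q_0,v_0,x$ as above, an $(\ell,\ell^{-\nu})$-maneuver for $h$ with margin $\ell^\nu$ exists.

**Remark 1 (What is unknown).** Property 4 says that someone who knows $M$ and $B$ can make a small displacement and halve a speed bound at polynomial cost. Our controller knows neither these maneuvers, nor $\nu$, nor any term or bound in (1).

The following determinant argument is familiar from linear bandits and the eluder dimension [14]. We prove the form needed here.

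**Lemma 1.** Let $N=12D$ and $U\ge64nND$. There are no vectors $\vartheta_j,\psi_j\in\mathbb R^D$, $1\le j\le N$, with
$$|\vartheta_j|\le2U,\quad |\psi_j|^2\le DU^4,\quad |\vartheta_j^T\psi_j|\ge\frac1{4\sqrt n\,U},\quad |\vartheta_j^T\psi_i|\le\frac2{U^2}\ \ (i<j).$$

*Proof.* Suppose they exist, and set $S_j=U^{-6}I+\sum_{i\le j}\psi_i\psi_i^T$. Then $\vartheta_j^TS_{j-1}\vartheta_j\le4NU^{-4}$. By Cauchy–Schwarz,
$$\psi_j^TS_{j-1}^{-1}\psi_j\ge\frac{U^2}{64nN}\ge U.$$
Since $\det S_j=(1+\psi_j^TS_{j-1}^{-1}\psi_j)\det S_{j-1}$, we get $\det S_N\ge U^{N-6D}=U^{6D}$. But $\det S_N\le(1+NDU^4)^D\le U^{5D}$. ∎

Let the reference $q_d$ be Lipschitz with an unknown constant $q_m$, and put $e=q-q_d$. The signals $q,\dot q,q_d$ are measured exactly. For $T>0$ define
$$q_r(t)=q_d(t)+\max\{1-t/T,0\}\,e(0),\qquad z=q-q_r,\qquad \varrho_0=1+|\dot q(0)|+|e(0)|/T.$$
Thus $z(0)=0$, and $z=e$ for $t\ge T$.

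**Problem:** Given $\varepsilon\in(0,1/2]$ and $T>0$, find a causal control under which all solutions exist on $[0,\infty)$ and satisfy
$$|z(t)|<\varepsilon\quad(t\ge0), \tag{P1}$$
$$|\dot q(t)|+|u(t)|\le(\varrho_0/\varepsilon)^\alpha\quad(t\ge0), \tag{P2}$$
$$|\dot q(t)|+|u(t)|\le\varepsilon^{-\alpha}\quad(t\ge T+1). \tag{P3}$$
The exponent $\alpha$ may depend only on $M$, $B$, $q_m$ and the bounds in Properties 1–2.

## III. Boundary layer and adaptive control design

The controller works in short steps. We describe the uncertainty seen during a step (Sect. III-A), give the adaptive law (Sect. III-B), and then prove the converse (Sect. III-C).

A step that starts at time $t_i$ requests the displacement
$$x=-\ell\operatorname{sat}(z(t_i)/\ell), \tag{5}$$
where $\ell$ is the width of the boundary layer. It runs in the time $\tau=A(t-t_i)$ with input $u=A^2w$. Since $h(q,Av,A^2w)=A^2h(q,v,w)$, equation (2) becomes
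$$q''=h(q,q',w)+\delta/A^2. \tag{6}$$

### A. Uncertainty structure

Fix an integer $\nu$ and a center $q_c$. Consider the models
$$h_\theta(q,v,w)=\hat Y(q)w-\hat\Gamma(q)[v,v],$$
whose coefficients are polynomials in $q-q_c$ of degree at most $10\nu$. The vector $\theta$ lists the coefficients of all monomials, and has dimension
$$D(\nu)=n\binom{n+10\nu}{n}\Big(r+\frac{n(n+1)}2\Big).$$
Let $U=\ell^{-\nu}$ with $\ell<1$. In the region
$$|q-q_c|\le\sqrt\ell,\qquad |v|\le U,\qquad |w|\le U, \tag{7}$$
each component of $h_\theta$ equals $\theta^T\psi$ for a known vector $\psi=\psi(q,v,w)$ with $|\psi|^2\le DU^4$.

**Lemma 2.** Assume Properties 1–3 and fix $\nu$. For all sufficiently small $\ell$ and every $q_c$, there is $\theta^*$ with $|\theta^*|\le U$ such that:

(i) $|h-h_{\theta^*}|\le U^{-2}$ in (7);

(ii) $|q''-h_{\theta^*}(q,q',w)|\le U^{-2}$ along every solution of (6) that stays in (7) and has $A\ge U^4$.

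*Proof.* Let $\theta^*$ come from the Taylor polynomials of $Y$ and $\Gamma$ at $q_c$. Then $|\theta^*|\le K$. In (7) the Taylor remainders are at most $K\ell^{5\nu}=KU^{-5}$, so $|h-h_{\theta^*}|\le KU^{-3}$. Moreover,
$$|\delta|/A^2\le K(1+AU)/A^2\le KU^{-3}.$$
The constants do not depend on $q_c$ or $\ell$, and $U\to\infty$ as $\ell\to0$. ∎

### B. Adaptive control law

The adaptive gain is an integer $k$, called the *stage*, which starts at $1$. Let $\nu_k$ be $3$ plus the exponent of $2$ in the factorization of $k$. Odd stages have $\nu_k=3$, and each integer $\nu\ge4$ occurs at infinitely many even stages. Set
$$N_k=12D(\nu_k),\quad \ell_k=\frac{2^{-k}\varepsilon}{9N_k},\quad U_k=\ell_k^{-\nu_k},\quad J_k=2N_k\lceil1+\log_2U_k\rceil. \tag{8}$$
We omit the index when the stage is fixed. Put $\varrho(t)=\varrho_0$ for $t<T$ and $\varrho(t)=1$ otherwise.

The steps of a stage are grouped into *epochs* of $J$ steps. At the start of an epoch, $q_c$ is set to the current position and all recorded motions are discarded. At time $t_i$ the controller does the following.

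**1) Scale.** Take $x$ from (5), and set
$$A=A_i=\max\{|\dot q(t_i)|,\ \varrho(t_i)U^4\},\qquad q_0=q(t_i),\qquad v_0=\dot q(t_i)/A. \tag{9}$$

**2) Select.** If $k$ is odd, take $\tau_*=2\ell$ and the saturated PD law
$$w=-U\operatorname{sat}(\ell s),\qquad s=q'+(q-q_0-x)/\ell. \tag{10}$$
If $k$ is even, use any fixed selection rule to choose a vector $\theta$ with $|\theta|\le U$ and a policy such that:

- (S1) $|q''-h_\theta(q,q',w)|\le U^{-2}$ along all earlier steps of this epoch, each in its own scaled time;
- (S2) the policy is an $(\ell,U)$-maneuver for $h_\theta$ with margin $1/(2U)$ and data $(q_0,v_0,x)$.

If no such pair exists, increase $k$ by one, open a new epoch and return to 1). Condition (S1) can be checked from the recorded states and inputs.

**3) Execute.** Apply $u=A^2w$ until $\tau=\tau_*$. Stop at once if (3) is violated or if $|q_r(t)-q_r(t_i)|$ reaches $\ell/4$. The step is a *success* if neither event occurs and (4) holds. Otherwise it is a *failure*.

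**4) Update.** At the $N$th failure within an epoch, increase $k$ by one and open a new epoch.

The search over stages follows switching adaptive control [15]. Choosing the model together with a policy that succeeds on it is the optimism principle [16], combined here with consistency as in [13].

**Lemma 3.** Assume Properties 1–2, and either $B=I$ or Properties 3–4. There is a stage $k^*$ that is never left if it is reached. It depends only on $M$, $B$, $q_m$ and the bounds in Properties 1–2.

*Proof.* Below, "small $\ell$" refers to a threshold depending only on these data. Since $\ell_k\le2^{-k}$ for every $\varepsilon$, it suffices to find one value of $\nu_k$ for which stages with small $\ell$ are never left.

A step lasts at most $U/A\le U^{-3}/\varrho(t_i)$, and during it $|\dot q_r|\le q_m+\varrho(t_i)$. So $q_r$ moves by at most $(q_m+1)U^{-3}$. For small $\ell$ this is below $\ell/4$, and the reference never stops a step.

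*Case I: $B=I$.* Take $k$ odd, so that $U=\ell^{-3}$. Put $y=(q-q_0-x)/\ell$. Then $\ell y'=-y+s$, $|y(0)|\le1$ and $|s(0)|\le2$. During the step, $|y|\le3$.

While $|s|\le3$, we have $|q'|\le6<U$ and $w=-s/\ell^2$. Properties 1–2 give $|q''-M^{-1}w|\le K$, and hence
$$|s|'\le-\frac{|s|}{m_2\ell^2}+\frac K\ell.$$
It follows that
$$|s(\tau)|\le2e^{-\tau/(m_2\ell^2)}+K\ell,\qquad |y(\tau)-e^{-\tau/\ell}y(0)|\le K\ell.$$
For small $\ell$, therefore, $|s|$ stays below $3$ and $|q-q_0|\le\ell(1+K\ell)<2\ell$. At $\tau=2\ell$, both $|y|$ and $|q'|$ are at most $e^{-2}+K\ell\le1/4$. Every step succeeds.

*Case II: Properties 3–4 hold.* Take $k$ with $\nu_k$ equal to the exponent in Property 4. Each step moves $q$ by at most $2\ell$. So the closed ball of radius $2\ell$ about the start of any step lies within $2\ell J$ of $q_c$. As $J=O(\log(1/\ell))$, we have $2\ell J\le\sqrt\ell$ for small $\ell$. Lemma 2 thus applies throughout an epoch, with a single $\theta^*$.

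We first show that the selection is feasible. By Lemma 2(ii), $\theta^*$ satisfies (S1). Take the policy from Property 4, and any of its motions with $|q''-h_{\theta^*}|\le1/(2U)$. Up to a first violation of (3), Lemma 2(i) gives
$$|q''-h|\le\frac1{2U}+U^{-2}\le\frac1U.$$
Property 4 excludes such a violation and then gives (4). Hence (S2) holds.

Now suppose that an epoch has $N$ failures, with selected vectors $\theta_1,\dots,\theta_N$. By (S2), during the $j$th failure $|q''-h_{\theta_j}|>1/(2U)$ on a set of positive measure. By Lemma 2(ii) and (S1), this set contains a time at which
$$|q''-h_{\theta^*}|\le U^{-2},\qquad |q''-h_{\theta_l}|\le U^{-2}\quad\text{for all }l>j.$$
At that time $|h_{\theta_j}-h_{\theta^*}|\ge1/(4U)$, so one component has modulus at least $1/(4\sqrt nU)$. Let $\psi_j$ be the regressor of this component, and put $\vartheta_j=\theta_j-\theta^*$. For small $\ell$ these vectors contradict Lemma 1. ∎

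**Theorem 1.** Assume Properties 1–2, and either $B=I$ or Properties 3–4. Then the controller 1)–4), whose only parameters are $n,r,\varepsilon,T$, solves the Problem. In particular, from every initial state,
$$|e(t)|<\varepsilon\qquad\text{for all }t\ge T.$$
The gain satisfies $k\le k^*$, independently of $\varepsilon$, $T$ and the initial state, and the step times do not accumulate.

*Proof.* Lemma 3 gives $k\le k^*$. Within a step the state and the input are bounded, so each solution continues to the end of that step.

*Counting failures.* Any $L$ consecutive steps of one stage meet at most $L/J+2$ epochs. They therefore contain at most $N(L/J+2)$ failures. For $0\le b\le\log_2U$, put $\chi_i(b)=-1$ if step $i$ succeeds and $\chi_i(b)=b$ if it fails. By (8), the sum over these $L$ steps satisfies
$$\sum\chi_i(b)\le-L+(b+1)N(L/J+2)\le-\frac L2+2N(b+1). \tag{11}$$

*Position.* Write $z_i=z(t_i)$. During any step, $z$ changes by at most $9\ell/4$. After a success, (4) and (5) give
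$$|z_{i+1}|\le|z_i+x|+\ell/2=\max\{|z_i|-\ell/2,\ \ell/2\}.$$
Thus every step satisfies
$$|z_{i+1}|\le\max\{|z_i|+\chi_i(5)\ell/2,\ \ell/2\}.$$
Since $\log_2U\ge5$, iteration and (11) give $|z_j|\le\max\{|z_i|,\ell/2\}+6N\ell$ within a stage.

Including the variation inside a step, $|z|$ exceeds its value at the start of stage $k$ by at most $9N_k\ell_k=2^{-k}\varepsilon$. There are finitely many stages and $z(0)=0$. Hence $|z|<\varepsilon$ during all steps.

*Velocity and input.* Define
$$\Lambda=\prod_{k\le k^*}(2U_k)^{2N_k}.$$
Then $U_k^4\le\Lambda$ for $k\le k^*$. By (8) and $\varepsilon\le1/2$, we have $\Lambda\le\varepsilon^{-\alpha_0}$, where $\alpha_0$ depends only on $k^*,n,r$.

Step $i$ ends with speed at most $A_i/2$ if it succeeds, and at most $UA_i$ otherwise. By (9),
$$A_{i+1}\le\max\{2^{\chi_i(\log_2U)}A_i,\ \varrho(t_{i+1})\Lambda\}.$$
Apply (11) in each stage. The exponents of any $L$ consecutive steps then sum to at most $-L/2+\log_2\Lambda$. As $\varrho$ is nonincreasing,
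$$A_j\le\Lambda\max\{2^{-(j-i)/2}A_i,\ \varrho(t_i)\Lambda\},\qquad i\le j. \tag{12}$$
Since $A_0\le\varrho_0\Lambda$, all $A_j$ are at most $\varrho_0\Lambda^2$. During step $j$,
$$|\dot q|+|u|\le(A_j+A_j^2)U\le2A_j^2\Lambda\le2\varrho_0^2\Lambda^5. \tag{13}$$

Each epoch of the final stage contains a success, which lasts at least $1/(UA_j)\ge1/(\varrho_0\Lambda^3)$. Hence $t_j\to\infty$, and (P1) and (P2) hold on $[0,\infty)$.

*Ultimate bound.* Steps last at most $U^{-3}\le1/2$. So the first step $i$ with $t_i\ge T$ has $t_i\le T+1/2$. Suppose $A_j>\Lambda^3$ for some $j\ge i$. For each $i\le l\le j$ we have $\varrho(t_l)=1$, and (12) forces $A_l>\Lambda^22^{(j-l)/2}$. Steps $i,\dots,j$ therefore last at most
$$\sum_{l=i}^j\frac{\Lambda}{A_l}<\frac4\Lambda<\frac12$$
in total, and step $j$ ends before $T+1$. From time $T+1$ on we thus have $A_j\le\Lambda^3$, and (13) gives $|\dot q|+|u|\le2\Lambda^7$. This proves (P3). ∎

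**Remark 2 (Why learning respects the constraint).** A failure adds an error of order $\ell$, while the number $N$ of failures allowed per epoch does not depend on $\ell$. The error caused by learning can therefore be made as small as desired. Neither excitation nor convergence of $\theta$ is needed.

**Remark 3 (Relation to [1]).** For $B=I$, Theorem 1 uses a subset of the hypotheses of [1], and both the error radius and the convergence time are chosen by the user. For that class, prescribed accuracy is already known [3], [4]. The new part is the case of an unknown $B$ with possibly $r<n$, together with the converse below.

### C. Necessity

Consider the Problem in a favorable setting: $G=F=0$, $|d|\le1$, and $q_d$ is an arbitrary constant. The input may depend on $M$, $B$, $\varepsilon$, $T$, $q_d$ and the initial state. It may also be any *nonanticipative* function of $d$, meaning that disturbances which agree on $[0,t]$ produce inputs which agree on $[0,t]$. Call this the *informed problem*.

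**Theorem 2.** Under Properties 2–3, the following are equivalent:

(a) the informed problem is solvable;

(b) Property 4 holds;

(c) the controller 1)–4) solves the Problem for all $G,F,d$ satisfying Property 1 and all Lipschitz references.

*Proof.* Theorem 1 gives (b)⇒(c). When $G=F=0$, the closed loop has a unique solution for each $d$, and its input is nonanticipative. Hence (c)⇒(a).

For (a)⇒(b) we use control with a guide, an idea of Krasovskii and Subbotin [17]. Given a small $\ell$ and data $(q_0,v_0,x)$, take
$$\varepsilon=\ell/8,\quad T=1,\quad q_d=q_0+x,\quad V=4\varepsilon^{-\alpha},\quad W=\big((V+2)/\varepsilon\big)^\alpha,$$
and the initial state $(q_0,Vv_0)$. By (a), there is a nonanticipative map $d\mapsto u$ whose trajectories $p$ satisfy, whenever $|d|\le1$,
$$|p(t)-q_0-\min\{t,1\}x|<\varepsilon,\qquad |\dot p|+|u|\le W,\qquad |\dot p(2)|\le V/4. \tag{14}$$

We build a policy on $[0,2]$ with a small sampling period $\Delta$ that divides $2$. It simulates $p$, choosing the simulated disturbance so that $p$ follows the actual motion $q$. Put $y=p-q$ and $\beta=1/(10m_2)$. Suppose that at a sampling time $t_j$
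$$|y(t_j)|\le\beta\Delta^2,\qquad |\dot y(t_j)|\le\beta\Delta, \tag{15}$$
as is true initially.

Let $\bar y$ be the cubic that matches $(y,\dot y)$ at $t_j$ and has zero value and derivative at $t_j+\Delta$. The Hermite formula gives $|\ddot{\bar y}|\le6\beta+4\beta$. On this interval choose $d=-M(p(t_j))\ddot{\bar y}$, which has norm at most $1$. If (15) fails, choose $d=0$. By nonanticipativity, the samples up to $t_j$ determine $u$ and $p$ on the whole interval. Applying this $u$ defines a policy bounded by $W$.

Consider a motion with $|\ddot q-h(q,\dot q,u)|\le\beta/2$, and suppose (15) holds. While $|y|+|\dot y|\le1$, Property 3 and (14) give
$$|\ddot y-\ddot{\bar y}|\le K_W(|y|+|\dot y|+\Delta)+\beta/2,$$
with $K_W$ independent of $\Delta$ and $j$. By Grönwall's inequality, $|y|+|\dot y|=O(\Delta)$ on the interval, uniformly in $j$. For small $\Delta$ we obtain $|y|+|\dot y|\le\varepsilon$ and $|\ddot y-\ddot{\bar y}|\le\beta$. Integrating the latter gives (15) at $t_j+\Delta$.

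By induction and (14), every such motion satisfies $|q-q_0|<2\ell$ and $|\dot q|\le W+1$. If it reaches $t=2$, then $|q(2)-q_0-x|\le\ell/4$ and $|\dot q(2)|\le V/2$.

Rescaling by $\tau=Vt$ and $w=u/V^2$ gives a maneuver of duration $2V$ and margin $\beta/(2V^2)$. Since $V$ and $W$ are bounded by fixed powers of $1/\ell$, Property 4 holds for large $\nu$. ∎

Under underactuation, the growth of the input allowed in (P3) cannot be removed.

**Proposition 1.** Assume Properties 2–3, $G=F=0$, and $\operatorname{rank}B(q_*)=r<n$. There are a constant disturbance with $|d|=1$ and a number $c_*>0$ such that, for all small $\varepsilon$, every solution with $|q-q_*|\le\varepsilon$ on $[t_0,\infty)$ satisfies $\operatorname{ess\,sup}_{t\ge t_0}|u|\ge c_*/\varepsilon$.

*Proof.* Near $q_*$, choose a smooth nonzero $\omega(q)$ with $\omega^TY=0$. Choose $d$ and scale $\omega$ so that $\omega^TM^{-1}d\ge1$ there. With $y=q-q_*$ and $\varepsilon$ small, (2) gives
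$$\frac d{dt}(\omega^T\dot q)\le K_1|\dot q|^2-1,\qquad \frac d{dt}(y^T\dot q)\ge\tfrac12|\dot q|^2-K\varepsilon(|u|+1).$$
So $P=\omega^T\dot q-2(K_1+1)y^T\dot q$ satisfies
$$|P|\le K_2|\dot q|,\qquad \dot P\le-|\dot q|^2-1+K_3\varepsilon(|u|+1).$$
If $K_3\varepsilon(|u|+1)\le1/2$ on $[t_0,\infty)$, then $\dot P\le-P^2/K_2^2-1/2$. Thus $P$ tends to $-\infty$ in finite time, a contradiction. ∎

## IV. Validation on vehicle models

We check Property 4 analytically. For a vector field $X$ with Jacobian $\partial X$, its symmetric product with itself is
$$\langle X:X\rangle=2(\partial X\,X+\Gamma[X,X]).$$
Let $\mathcal K\subset C_b^\infty$ be the smallest set of vector fields that:

- contains the columns $Y_i$ of $Y$ and their negatives;
- is closed under sums and under multiplication by nonnegative $C_b^\infty$ functions;
- contains $-\langle X:X\rangle$ whenever it contains both $X$ and $-X$.

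This is a finite, uniform version of the cones used in [10] for model-based tracking. The proof below adds robustness and polynomial bounds to the oscillatory construction of [9], [10].

**Proposition 2.** Assume Properties 2–3. Suppose there are $X_1,\dots,X_L\in\mathcal K$ and $\bar\kappa>0$ such that, at every $q$, every unit vector equals $\sum_i\kappa_iX_i(q)$ for some $\kappa_i\in[0,\bar\kappa]$. Then Property 4 holds.

*Proof.* Let $0<\gamma\le1/2$, $|v_0|\le1/\gamma$ and $0\le\kappa\le1/\gamma$. A *kick by $\kappa X$ of accuracy $\gamma$* is a policy of duration at most $\gamma$ whose motions with $|q''-h|\le1$ stay within $\gamma$ of $q_0$ and end with
$$|q'-v_0-\kappa X(q_0)|\le\gamma.$$
Call $X$ *realizable* if such kicks exist for all data, with sampling times depending only on $X$ and $\gamma$, and with inputs and speeds bounded by a fixed power of $1/\gamma$.

We show by induction that every field in $\mathcal K$ is realizable. Put $\sigma=\gamma^b$ with $b$ large. The constants $K$ below do not depend on $b$. For samples outside the ranges considered, the input is set to zero.

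*Input fields.* Apply the constant value $\pm\kappa/\sigma$ in the $i$th input for a time $\sigma$. While $|q'|\le(2+\sup|Y_i|)/\gamma$, the displacement is at most $K\sigma/\gamma$, and
$$q''=\pm(\kappa/\sigma)Y_i(q_0)+O(\gamma^{-2}).$$
For large $b$ the speed bound persists, and both the displacement and the velocity error $K\sigma/\gamma^2$ are at most $\gamma$.

*Sums and multiples.* For a sum, concatenate two kicks of accuracy $\sigma$. The resulting error is at most $K\sigma/\gamma$. For $\phi X$ with $\phi\ge0$, use a kick by $\kappa\phi(q_0)X$ of accuracy $\sigma$.

*Symmetric products.* Let $\pm X$ be realizable, and put $a=\sqrt{\kappa/\sigma}$. Kick by $aX$, coast with $w=0$ for a time $\sigma$, kick by $-2aX$, coast for $\sigma$ again, and kick by $aX$. Use accuracy $\sigma^2$ for all three kicks.

Define $\xi=q'-aX(q)$ on the first coast, $\xi=q'+aX(q)$ on the second, and $\xi=q'$ at the two ends. Each kick changes $\xi$ by at most $K(1+a)\sigma^2$. On both coasts,
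$$\xi'=-\frac{a^2}2\langle X:X\rangle(q)+O(1+a|\xi|+|\xi|^2).$$
While $|\xi|\le(2+\sup|\langle X:X\rangle|)/\gamma$, the kick sizes and the speeds at which kicks start are at most $\sigma^{-2}$, and the displacement is at most $K\sqrt\sigma/\gamma$. The leading term, frozen at $q_0$, integrates to $-\kappa\langle X:X\rangle(q_0)$. All other contributions total at most $K\sqrt\sigma/\gamma^2$. For large $b$ the bound on $\xi$ persists, and $-\langle X:X\rangle$ is realizable.

*The maneuver.* For small $\ell$, a sequence of $L$ kicks of accuracy $\ell^2$ changes a bounded velocity by any given vector of norm at most $2$, with error and displacement $O(\ell^2)$. Change the velocity from $v_0$ to $x/\ell$, coast for a time $\ell$, and then change it by $-x/\ell$.

The motion stays within $\ell+O(\ell^2)$ of $q_0$. It ends within $O(\ell^2)$ of $q_0+x$, with speed $O(\ell)$. The duration is $\ell+O(\ell^2)$, the margin is $1$, and inputs and speeds are polynomial in $1/\ell$. This gives Property 4. ∎

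**Surface vessel.** Let $q$ consist of the planar position and the heading $\varphi$, and let $R$ be the rotation by $\varphi$ about the third axis, with columns $R_1,R_2,R_3$. Take $M=R\operatorname{diag}(\mu_1,\mu_2,\mu_3)R^T$ and $B=[R_1\ R_3]$, so that the inputs are surge force and yaw torque. The free motion in body velocities is
$$\mu_1\dot v_1=\mu_2v_2v_3,\qquad \mu_2\dot v_2=-\mu_1v_1v_3,\qquad \mu_3\dot v_3=(\mu_1-\mu_2)v_1v_2.$$
For $X=Y_1\pm Y_2$, these equations give $\langle X:X\rangle=\pm2R_2/(\mu_2\mu_3)$. Hence $\pm R_1,\pm R_2,\pm R_3\in\mathcal K$. Theorem 1 applies for all $\mu_i>0$, with unknown linear damping and bounded forces in the unactuated sway direction.

**One steerable thruster.** Let $M=I$, $q=(\varphi,y)$, $Y_1=(1,0)$ and $Y_2=(0,\eta(\varphi))$, where $\eta$ is smooth and periodic with values in $\mathbb R^{n-1}$. For $Z_j=(0,\eta^{(j)})$,
$$\langle Y_1\pm Z_j:Y_1\pm Z_j\rangle=\pm2Z_{j+1}.$$
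So Proposition 2 applies whenever $\eta,\dots,\eta^{(n-2)}$ are linearly independent everywhere.

The choice $\eta=(\cos\varphi,\sin\varphi,1)$ describes a yawing body with one tilted reversible thruster. It has four coordinates and two inputs, and first-order symmetric products do not suffice to span. The choice $\eta=(\cos j\varphi,\sin j\varphi)_{j=1}^{L}$ has a nonvanishing Wronskian. Two inputs can therefore track arbitrarily many coordinates without a model.

## V. Conclusions and future work

For smooth EL systems with the stated uniform bounds, tracking with prescribed accuracy and polynomial cost is possible without a model exactly when it is possible with one. One controller covers all these plants, including their unactuated coordinates and unmatched forces, as well as the fully actuated class of [1].

The design is not ready for an autopilot. It needs exact measurements and large, fast inputs, its exponent $\alpha$ is not optimized, and (S1)–(S2) is a robust synthesis problem that we do not solve algorithmically. Open questions are the optimal exponent, tolerance to noise, and whether the equivalence survives when the cost may grow faster than any polynomial.
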